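# Lower bounds for the facility location problem with uniform capacities: powers of distances in three dimensions, and large local moves

Claude

*Autonomous unpublished manuscript*

**Abstract** We study facility location with arbitrary opening costs and a common hard capacity $U$, for which local search is a 3-approximation when service costs are metric. We show that, for every fixed rational $q>1$, the problem in $\mathbb R^3$ with service costs $\|x-y\|^q$ is as hard to approximate as the general metric problem. Hence, unless P = NP, it has no approximation ratio below 1.463. For large integer $q$ we raise this bound to $\frac{\ln 2}{2}q-O(\log q)$. The same construction shows that $k$-means with uniform capacities in $\mathbb R^3$ is NP-hard to approximate below $1+2/e$ with given candidate centers, and below $3/2$ with unrestricted centers. Finally, we give metric instances on which local search has gap $3-O(1/U)$ under any fixed scaling of the opening costs. This holds even if a move may open any number of facilities and close a fraction of them that depends only on $U$.

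**Keywords** Facility location · Uniform capacities · Hardness of approximation · Local search · $k$-means

**Mathematics Subject Classification** 90B80 · 68Q17 · 68W25 · 90C59

## 1 Introduction

An instance of facility location with uniform capacities consists of facilities $F$, clients $C$, opening costs $f_i\ge0$, service costs $c_{ij}\ge 0$ and an integer $U$. A solution opens some facilities and assigns every client to one of them, with at most $U$ clients per facility. Its cost is the sum of the opening and service costs it incurs. The instance is *metric* if $c_{i'j'}\le c_{i'j}+c_{ij}+c_{ij'}$ for all $i,i',j,j'$.

Korupolu et al. [17] proved that local search with add, delete and swap operations gives a constant approximation on metric instances. Chudak and Williamson [7] improved the constant. Aggarwal et al. [1] brought it down to 3 and showed that 3 is tight for these operations. The best hardness result we know of is the bound $\alpha\approx1.463$ of Guha and Khuller [14], where $\alpha=1+2e^{-\alpha}$. It is inherited from the uncapacitated problem, for which it has recently been matched (see [15]).

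Without capacities there are two standard ways to take local search below 3. Scaling the opening costs gives $1+\sqrt2$ [2, 4]. In fixed dimension, exchanging several facilities at once gives an approximation scheme. This holds for facility location [13], and for clustering with any fixed power of the distance, such as $k$-means [10, 13]. We prove limits on both approaches when there are capacities.

Our main result concerns points in $\mathbb R^3$ with service costs $\|x-y\|^q$, for fixed rational $q>1$. We show that such instances simulate all metric instances with arbitrarily small loss. Any guarantee for squared distances in $\mathbb R^3$ therefore carries over to every metric, and none below $\alpha$ is possible unless P = NP. For large integer $q$ the hardness grows linearly in $q$, so the factor 3 itself is then out of reach.

The construction also applies when opening costs are replaced by a bound $k$ on the number of facilities. For capacitated $k$-means in $\mathbb R^3$ we obtain hardness $1+2/e$ with given candidate centers and $3/2$ with unrestricted centers. We know of no published constant-factor hardness for these problems in fixed dimension. In fact, Cohen-Addad [9, Theorem 1.2] states a quasi-polynomial time approximation scheme for capacitated clustering in doubling metrics for every power $q$, and this is cited as the state of the art [5]. Our result shows that the statement cannot hold for $q=2$ unless NP has randomized quasi-polynomial time algorithms. It does not affect the case $q=1$.

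Lastly, we strengthen the tight example of [1]. For every scaling of the opening costs, the metric locality gap remains $3-O(1/U)$ when a move may open any number of facilities and close a small constant fraction of them, depending on $U$. The simulation carries this example into $\mathbb R^3$ for $q>1$, where it withstands moves of polynomial size.

Our starting point is the *shift* along a path, which [1, Sect. 4], following [7], uses to handle facilities common to the local and the global optimum. A full facility can accept a client if it passes one of its own to the next facility. For $q>1$, a shift over $L$ steps of length $1/L$ costs only $L^{1-q}$, so a dense chain of full facilities carries demand almost for free. Cheap finely divided curves have been used to prove APX-hardness in $\mathbb R^3$ for range assignment [8] and for the traveling salesman problem with powers of distances [3]. Here it is the capacities that make such curves usable. The constants $\alpha$ and $1+2/e$ come from the covering reductions of [14, 16].

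## 2 Preliminaries

Throughout, $q>1$ is a fixed rational number. A *$q$-instance* is one whose facilities and clients are rational points of $\mathbb R^3$, with service costs $\|x-y\|^q$. Clients may share a location. Capacities may never be exceeded, and OPT denotes the optimum cost.

We use two known hardness results. The first is Feige's theorem [12] in the form proved in [11, Proposition 3.2].

**Lemma 1** ([11, 12]) *Fix $M>1$ and $0<\epsilon<1/e$. Given an integer $\kappa$ and a family of subsets of an $n$-element set, each of size $U=n/\kappa$, it is NP-hard to distinguish the following cases.*

- *Yes: some $\kappa$ of the sets partition the elements.*
- *No: for every $\beta\le M$, any $\beta\kappa$ of the sets cover at most $(1-e^{-\beta}+\epsilon)n$ elements.*

By copying elements we may assume that $U$ exceeds any given constant. The second result builds on Trevisan [18].

**Lemma 2** ([6]) *There is a constant $A$ such that, for every sufficiently large $\Delta$, minimum dominating set in graphs of degree at most $\Delta$ is NP-hard to approximate within $\ln\Delta-A\ln\ln\Delta$.*

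Our hardness results are as follows.

**Theorem 1** *For all constants $\rho\geq1$ and $\epsilon>0$, a polynomial time $\rho$-approximation for $q$-instances gives a polynomial time $(1+\epsilon)\rho$-approximation for all metric instances. In particular $\rho\ge\alpha$ unless P = NP.*

**Theorem 2** *There is a constant $A'$ such that, for every sufficiently large integer $q$, no polynomial time algorithm approximates $q$-instances within $\frac{\ln2}{2}q-A'\ln q$ unless P = NP.*

In *capacitated $k$-clustering* there are no opening costs, and at most $k$ facilities (centers) of capacity $U$ may be opened. The case $q=2$ is capacitated $k$-means.

**Theorem 3** *For every $\epsilon>0$, capacitated $k$-clustering in $\mathbb R^3$, with $k$ and $U$ part of the input, is NP-hard to approximate within*

1. *$1+2/e-\epsilon$, for every $q>1$, if the centers must be distinct points of a given set;*
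2. *$3/2-\epsilon$, for $q=2$, if the centers may be arbitrary points of $\mathbb R^3$.*

For local search we identify a solution with its set $S$ of open facilities, the clients being assigned optimally. Let $\mathrm{cost}_\lambda(S)$ be the service cost plus $\lambda$ times the opening cost, and let $\mathrm{cost}=\mathrm{cost}_1$. Call $S$ *$(\lambda,p)$-locally optimum* if no feasible $S'$ with $|S\setminus S'|\le p$ has smaller $\mathrm{cost}_\lambda$. There is no restriction on $|S'\setminus S|$.

**Theorem 4** *For every $U\ge4$ there is a $\delta>0$ such that the following hold for every fixed rational $\lambda>0$.*

1. *For every $r$, some metric instance with $2r$ facilities has a $(\lambda,\delta r)$-locally optimum solution of cost at least $(3-12/U)\mathrm{OPT}$.*
2. *For every $p$, some $q$-instance of size polynomial in $p$ has a $(\lambda,p)$-locally optimum solution of cost at least $(3-12/U)\mathrm{OPT}$.*

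Sect. 3 describes the construction and proves Theorem 1. Sects. 4, 5 and 6 prove Theorems 2, 3 and 4 respectively.

## 3 Embedding an instance in three dimensions

Number the facilities $i=1,\dots,m$ and the clients $j=1,\dots,n$. The construction takes an integer $K\geq 2$, a rational $\eta\in(0,1]$, and rational *gaps* $g_{ij}\in(0,K]$. Every facility and every client is represented by a tree of line segments, which we call its *comb*.

- The comb of facility $i$ lies in the plane $x=iK$. Its *spine* runs from its *root* $(iK,0,-K)$ to $(iK,nK,-K)$. For each $j$, a *tooth* rises from the spine to the *tip* $(iK,jK,0)$.
- The comb of client $j$ lies in the plane $y=jK$. Its spine runs from its root $(0,jK,2K)$ to $(mK,jK,2K)$. For each $i$, a tooth descends from the spine to the tip $(iK,jK,g_{ij})$.

**Lemma 3** *The combs of facility $i$ and client $j$ are at distance $g_{ij}$. Two facility combs, or two client combs, are at distance at least $K$.*

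*Proof* Combs of the same kind lie in parallel planes at least $K$ apart. A spine differs in height by at least $K$ from every point on a comb of the other kind. Teeth on different vertical lines are at least $K$ apart. The only vertical line containing teeth of both $i$ and $j$ is the one through $(iK,jK,0)$, and there the distance is $g_{ij}\le K$. □

Each comb consists of at most $2(m+n)$ segments of length at most $2K$ that meet only at their ends. Divide every segment into $L$ equal steps, where $L$ is the least integer with
$$2(m+n)(2K)^qL^{1-q}\le\eta. \tag{1}$$
The endpoints of the steps are called *sites*. By (1), the $q$-th powers of all the step lengths in one comb sum to at most $\eta$. Since $q>1$ is fixed, the number of sites is polynomial in $m,n,K$ and $1/\eta$.

Place facility $i$, with its opening cost $f_i$, at the root of its comb. Place client $j$ at the root of its comb. At every other site put a *relay*, that is, a facility of opening cost 0, together with $U$ *relay clients*. All capacities are $U$. We call the result the *comb instance* and denote its set of relays by $R$.

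Suppose that every relay serves the clients at its own site, and that an extra client is assigned to a site $v_1$. To *shift* along a path of sites $v_1,\dots,v_t$ is to reassign one relay client from $v_h$ to $v_{h+1}$ for each $h<t$. This restores the loads of $v_1,\dots,v_{t-1}$ and adds one to the load of $v_t$. Several shifts can be made together, using distinct relay clients, provided that at most $U$ of the paths leave any site.

**Lemma 4** *Let $\sigma$ assign the $n$ original clients to a set $T$ of original facilities, at most $U$ to each. Then in the comb instance $T\cup R$ has service cost at most $\sum_j g_{\sigma(j)j}^q+2n\eta$.*

*Proof* For each $j$, take the path that leads from the root of comb $j$ to its tip facing $\sigma(j)$, crosses the gap, and continues to the root of comb $\sigma(j)$. Assign $j$ to the first relay on this path and shift along the rest. One path uses each client comb and at most $U$ paths use each facility comb, so the shifts can be made together. Each path costs at most $\eta$ in either comb and $g_{\sigma(j)j}^q$ at the gap. □

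**Lemma 5** *Let $c$ be metric, with $c_{ij}\le g_{ij}^q$ for all $i,j$. Consider a solution of the comb instance, and let $T$ be the set of original facilities that it opens. In polynomial time we can assign the original clients to $T$, at most $U$ to each, at a $c$-cost no larger than the service cost of this solution.*

*Proof* Form a directed multigraph on the combs. It has an arc $(u,v)$ for every client that lies on comb $u$ and is served on a comb $v\ne u$. The out-degree minus the in-degree of $v$ is
$$\mathrm{ex}(v)=\#\{\text{clients lying on }v\}-\#\{\text{clients served on }v\}. \tag{2}$$
Counting capacity gives $\mathrm{ex}(j)\ge1$ for every client comb, $\mathrm{ex}(i)\ge0$ for $i\notin T$, and $\mathrm{ex}(i)\ge-U$ for $i\in T$.

Decompose the arcs into cycles and into paths from combs of positive excess to combs of negative excess. At least one path starts at each $j$. Every path ends in $T$, and at most $U$ end at any one facility. Assign $j$ to the end $i$ of one of its paths.

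It remains to see that the clients forming this path pay at least $c_{ij}$ in total. If an arc of the path joins two combs of the same kind, then by Lemma 3 that client alone pays at least $K^q\ge c_{ij}$. Otherwise the path alternates between client and facility combs, and an arc between $i'$ and $j'$ costs at least $g_{i'j'}^q\ge c_{i'j'}$. Repeated use of the metric inequality gives the claim. □

Together these lemmas give the simulation.

**Lemma 6** *Given a metric instance with service costs at most $K-1$, we can construct a comb instance with the following properties, in time polynomial in the input size, $K$ and $1/\eta$.*

1. *For every feasible $T$, the service cost of $T\cup R$ is at most that of $T$ plus $3n\eta$.*
2. *Every solution of the comb instance yields, in polynomial time, a solution of the metric instance with the same original facilities and no larger service cost.*

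*Proof* Use binary search to find rational gaps $g_{ij}>0$ with $c_{ij}\le g_{ij}^q\le c_{ij}+\eta$. They are at most $K$. Now apply Lemmas 4 and 5. □

*Proof of Theorem 1* Assume $\epsilon\le1$. Given a metric instance, the algorithm of [1] finds a solution of cost at most $4\,\mathrm{OPT}$. If this cost is 0 we are done. Otherwise scale the instance so that it is 1, which gives $1/4\le\mathrm{OPT}\le1$.

Replace each $c_{ij}$ by $\min(c_{ij},3\rho)$, which preserves the metric inequality. Apply Lemma 6 with $K=\lceil3\rho\rceil+1$ and $\eta=\epsilon/(12n)$. The comb instance has optimum at most $\mathrm{OPT}+\epsilon/4\le(1+\epsilon)\mathrm{OPT}$. A $\rho$-approximation for it therefore yields a solution of truncated cost at most $(1+\epsilon)\rho\,\mathrm{OPT}<3\rho$. This solution uses no truncated pair, so its true cost is the same.

For the last sentence we recall the argument of [14]. Take an instance of Lemma 1 with $M=3$, with sets as facilities and elements as clients. Let $c_{ij}$ be 1 if set $i$ contains $j$ and 3 otherwise. Let every opening cost be a rational arbitrarily close to $(\alpha-1)U$; we ignore the rounding. A Yes instance has a solution of cost $\alpha n$. In a No instance, opening $\beta\kappa$ facilities with $\beta\le3$ costs at least
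$$\big((\alpha-1)\beta+1+2e^{-\beta}-2\epsilon\big)n\ge(\alpha^2-2\epsilon)n,$$
the minimum being at $\beta=\alpha$. For $\beta>3$ the cost is at least $(3\alpha-2)n>\alpha^2n$. So no ratio below $\alpha$ is possible for metric instances unless P = NP. □

## 4 When $q$ is large

A gap costs the same in both directions, so the instances of Sect. 3 behave like metric ones. To go further we break this symmetry. Consider a client in the middle of a gap of length 2. It can be served on either side at cost 1, whereas any other client that crosses the gap pays at least $2^q$. We call such a client a *valve*.

*Proof of Theorem 2* Let $U=\lfloor\sqrt{2^q/q}\rfloor$, and let $G$ be a graph on vertices $1,\dots,n$ with degrees at most $U-1$. Write $N[j]$ for the closed neighborhood of $j$, and put $d_j=|N[j]|\le U$. The size $D$ of a minimum dominating set satisfies $D\ge n/U$.

Build the comb instance with $m=n$, $K=2$, $\eta=1$, all gaps equal to 2 and all $f_i=2^q$. Then make two changes.

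1. At the root of client comb $j$, replace the single client by a facility of opening cost 0 and $U-d_j+1$ clients. This comb now has $d_j-1$ spare places.
2. For every $j$ and every $i\in N[j]$, add a valve $v_{ij}$ at $(2i,2j,1)$.

Any two combs are at distance at least 2. The valve $v_{ij}$ is at distance 1 from a tip of facility comb $i$ and from a tip of client comb $j$. It is at distance at least 2 from every other comb.

Let $T$ be a minimum dominating set, and choose $\sigma(j)\in T\cap N[j]$ for each $j$. Open $T$ and all facilities of cost 0. Assign $v_{\sigma(j)j}$ to the adjacent tip of facility comb $\sigma(j)$. Assign the other $d_j-1$ valves of $j$ to the adjacent tips of client comb $j$. From each of these tips, shift to the root of its comb. No comb receives more than $U$ valves, and every root has room for what arrives. There are at most $nU$ valves, and each costs at most $1+\eta=2$ including its shift. Hence
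$$\mathrm{OPT}\le2^qD+2nU\le2^qD+2U^2D\le2^qD(1+2/q). \tag{3}$$

Conversely, take any solution. Let $T$ be its open facilities of cost $2^q$, and let $W$ be the set of vertices not dominated by $T$. Mark the client combs $j\in W$ and the facility combs $i\notin T$. Consider the clients lying on marked combs, together with the valves $v_{ij}$ for $j\in W$. Both combs adjacent to such a valve are marked.

A marked facility comb has no spare place. A marked client comb has at most $d_j-1$ spare places and contributes $d_j$ valves. So at least $|W|$ of the clients under consideration are served on unmarked combs, and each of them pays at least $2^q$. The solution therefore costs at least $2^q(|T|+|W|)$.

The set $T\cup W$ is dominating. By (3), a $\rho$-approximation for $q$-instances thus approximates dominating set within $\rho(1+2/q)$. Unless P = NP, Lemma 2 gives
$$\rho\ge\frac{\ln(U-1)-A\ln\ln(U-1)}{1+2/q}=\frac{\ln2}{2}q-O(\log q).\qquad\square$$

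## 5 When the number of facilities is bounded

Relays now count against the bound $k$, and a solution may close some of them in order to open centers elsewhere. Lemma 5 does not control the number of original facilities opened, so we need new lower bounds.

Take an instance of Lemma 1 with $M=\max(2,\ln(1/\epsilon))$ and $U\ge4/\epsilon^2$. The sets are the facilities and the elements are the clients. Put $K=2n$ and $\eta=\epsilon$. Let $g_{ij}=1$ if set $i$ contains $j$, and let $g_{ij}=K$ otherwise. Build the comb instance, discard the opening costs, and put $k=|R|+\kappa$.

There are exactly $kU$ clients. Every solution therefore has $k$ centers, each serving exactly $U$ clients. In the Yes case, Lemma 4 gives a solution of cost at most $(1+2\epsilon)n$ whose centers are distinct facilities of the comb instance. Since $\epsilon$ is arbitrary, the next two lemmas prove Theorem 3.

**Lemma 7** *In the No case, every solution whose centers are distinct facilities of the comb instance costs at least $(1+2/e-2\epsilon)n$.*

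*Proof* For a comb $v$, let $x_v$ be the number of centers on $v$ minus the number of relay sites on $v$. Then $x_v\le1$ for sets, $x_v\le0$ for elements, and $\sum_vx_v=\kappa$. Let $P=\{v:x_v=1\}$ and write $|P|=\beta\kappa$. Thus $\beta\ge1$ and $\sum_{v\notin P}(-x_v)=(\beta-1)\kappa$.

Define $\psi(v)$ to be

- 0 for sets in $P$,
- 1 for elements covered by $P$,
- 2 for the other sets,
- 3 for the other elements.

The values of $\psi$ on a set and on one of its elements differ by 1. Any other two combs are at distance at least $K\ge3$. So a client lying on $u$ and served on $v$ pays at least $\psi(u)-\psi(v)$.

All centers are full, so the excess (2) equals $1-Ux_v$ for an element and $-Ux_v$ for a set. If $P$ leaves $z$ elements uncovered, the cost is at least
$$\sum_v\psi(v)\,\mathrm{ex}(v)=n+2z+U\sum_{v\notin P}\psi(v)(-x_v)\ge\beta n+2z.$$
For $\beta>2$ this exceeds $2n$. For $1\le\beta\le2$ it is at least $(\beta+2e^{-\beta}-2\epsilon)n$, which is smallest at $\beta=1$. □

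With unrestricted centers, a cluster may place its center inside a gap, and a comb may hold any number of centers. We handle this by counting clients modulo $U$.

**Lemma 8** *In the No case with $q=2$, every solution with centers in $\mathbb R^3$ costs at least $(3/2-6\epsilon)n$.*

*Proof* Assume that the cost is less than $2n$. Wherever its center is, a cluster of $U$ points costs at least $\frac1U\sum\|x-y\|^2$, summed over its unordered pairs. Since $K^2/U\ge2n$, no cluster contains two points at distance $K$ or more. By Lemma 3, every cluster therefore lies on a single comb, or on the combs of one set $i$ and one element $j$ of that set.

Let $w(t)=t(U-t)/U$ for $0\le t\le U$, and extend $w$ to all integers with period $U$. Then $w$ is even. It is also subadditive. For $s,t\in[0,U]$ with $s+t\le U$ we have $w(s+t)=w(s)+w(t)-2st/U$, and the case $s+t>U$ follows by passing to $U-s$ and $U-t$.

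A cluster with $t$ points on comb $j$ and $U-t$ points on comb $i$ costs at least $w(t)$. Let $t_{ij}\in(-U/2,U/2]$ be the sum, modulo $U$, of these numbers $t$ over all clusters that meet both combs. It is 0 unless set $i$ contains $j$. Subadditivity, and a count of the clients on each comb, give
$$\mathrm{cost}\ge\sum_{i,j}w(t_{ij}),\qquad\sum_it_{ij}\equiv1,\qquad\sum_jt_{ij}\equiv0\pmod U. \tag{4}$$

We next extract a partial cover. Call $j$ *small* if $\sum_i|t_{ij}|\le\epsilon U$. Since $w(t_{ij})\ge|t_{ij}|/2$, we have $\sum_{i,j}|t_{ij}|<4n$. So at most $4n/(\epsilon U)\le\epsilon n$ elements are not small. Let $n'\ge(1-\epsilon)n$ be the number of small elements.

For small $j$, the congruence in (4) forces $\sum_it_{ij}=1$. We may therefore choose a set $\sigma(j)$, necessarily containing $j$, with $1\le t_{\sigma(j)j}\le\epsilon U$. Decrease each of these $n'$ numbers by one. As $w(t)-w(t-1)=1-(2t-1)/U$, every such change lowers $\sum w(t_{ij})$ by at least $1-2\epsilon$.

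Let $\ell_i=|\sigma^{-1}(i)|\le U$. After the changes, the numbers at set $i$ sum to $-\ell_i$ modulo $U$, so their $w$-values sum to at least $w(\ell_i)$. Hence
$$\mathrm{cost}\ge(1-2\epsilon)n'+\sum_iw(\ell_i)=(2-2\epsilon)n'-\sum_i\ell_i^2/U. \tag{5}$$

It remains to bound the last sum. Order the sets so that $\ell_1\ge\dots\ge\ell_m$. Let $h(x)=\ell_i/U$ for $x\in((i-1)/\kappa,\,i/\kappa]$, and let $h(x)=0$ for $x>m/\kappa$. Then $\sum_i\ell_i^2/U=n\int_0^\infty h^2$.

The first $i$ sets cover at least $\ell_1+\dots+\ell_i=n\int_0^{i/\kappa}h$ elements. Thus for $1\le i\le m$,
$$\int_0^{i/\kappa}\big(h(x)-e^{-x}\big)\,dx\le\epsilon.$$
This is the No condition when $i/\kappa\le M$. For larger $i$ it follows from $\int h\le1$ and $e^{-M}\le\epsilon$.

The function $h$ is a nonnegative combination of the indicators of the intervals $(0,i/\kappa]$, with total weight $\ell_1/U\le1$. Taking the same combination of the inequalities above gives
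$$\int_0^\infty h^2\le\epsilon+\int_0^\infty h(x)e^{-x}dx\le\epsilon+\frac12\int_0^\infty h^2+\frac14.$$
So $\int h^2\le1/2+2\epsilon$. By (5), the cost is at least $(2-2\epsilon)(1-\epsilon)n-(1/2+2\epsilon)n\ge(3/2-6\epsilon)n$. □

Coinciding clients are not essential to Theorem 3. By Minkowski's inequality, moving every client by at most $\tau$ changes the $q$-th root of the cost of any solution by at most $\tau(kU)^{1/q}$. The clients can therefore be made distinct.

The conflict with [9] follows from Theorem 3 alone, and we have not checked the proof in [9] line by line. The step that our instances appear to defeat is Proposition 4.1 there, in which a random set of facilities keeps the clients it serves in a reference solution. Freezing a long stretch of a comb in this way opens a new gap. Jumping this gap costs no more than shifting through it when $q=1$, but far more when $q>1$.

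## 6 A tight example for large moves

As in [1, Sect. 5], the clients are the edges of a $U$-regular bipartite graph between a bad solution $S$ and a good solution $O$. We replace the set-system used there by a random graph, and certify all moves at once by putting prices on the facilities. The property of random graphs that we need is standard.

**Lemma 9** *For all $U$ and $\gamma>0$ there is a $\delta_0>0$ with the following property. For every $r$ there is a $U$-regular bipartite multigraph with $r$ vertices on each side in which every set of $z\le\delta_0r$ vertices spans at most $(1+\gamma)z$ edges.*

*Proof* Take the union of $U$ independent random perfect matchings. A fixed set of $z$ vertices spans more than $(1+\gamma)z$ edges with probability at most $2^{Uz}(z/r)^{(1+\gamma)z}$. There are at most $(2er/z)^z$ such sets. Choose $\delta_0$ so that $2^{U+1}e\,\delta_0^\gamma\le1/3$. The total probability of failure is then at most $\sum_{z\ge1}3^{-z}<1$. □

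Let $G$ be such a graph for $\gamma=1/(2U^5)$, with sides $S$ and $O$, and put $\delta=\gamma\delta_0$. Let $b=1$ if $\lambda\ge1$, and $b=3$ if $\lambda<1$.

The facilities are the vertices of $G$. On each edge $so$ place a client at distance 3 from $s\in S$ and at distance $b$ from $o\in O$. Service costs are shortest path distances truncated at 9, so they are metric. The client on $so$ pays

- 3 at $s$ and $b$ at $o$;
- $3+2b$ at any other neighbor of $o$;
- 9 at any other facility of $S$;
- at least $6+b$ at any other facility of $O$.

In particular $S$ has service cost $3Ur$, and $O$ has service cost $bUr$. The opening costs are given by
$$\lambda f_s=6U-13,\qquad\lambda f_o=(3-b)U+7. \tag{6}$$

**Lemma 10** *Let $S'=(S\setminus X)\cup Y$ be feasible, where $X\subseteq S$, $Y\subseteq O$ and $|X|\le\delta r$. Then $\mathrm{cost}_\lambda(S')\ge\mathrm{cost}_\lambda(S)+|X|+|Y|$.*

*Proof* For a vertex $v\notin Y$, let $d(v)$ be the number of edges on a shortest path from $X$ to $v$ in $G-Y$, or $\infty$ if there is none. Define nonnegative prices
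$$u(s)=\max\big(0,\,6-b\,d(s)\big)\quad(s\in S),\qquad u(o)=3-b\quad(o\in Y).$$
Let $j$ be the client on an edge $so$, and let $i\in S'$. The list of service costs shows that $c_{ij}+u(i)\ge3$ always. We claim that if $o\notin Y$ then
$$c_{ij}+u(i)\ge3+u(s). \tag{7}$$
For $i=s$ this is an equality. If $i$ is another neighbor of $o$, then $d(i)\le d(s)+2$, so $u(i)\ge u(s)-2b$ and (7) follows. In all remaining cases the left side is at least 9, while the right side is at most 9.

Let $Z=\{v\notin Y:d(v)\le4\}$, and let $t$ be the number of edges between $Z$ and $Y$. Finite values of $d$ on $S$ are even, so $u(s)=0$ for $s\in S\setminus Z$. We now sum the bounds on $c_{ij}+u(i)$ over the assignment in $S'$, in which every facility serves at most $U$ clients. The service cost of $S'$ is at least
$$3Ur+U\sum_{s\in S}u(s)-6t-U\sum_{i\in S'}u(i)=3Ur+6U|X|-6t-(3-b)U|Y|. \tag{8}$$

To bound $t$, let $Y'$ be the set of neighbors of $Z$ in $Y$. Every vertex of $Z\cup Y'$ is within five edges of $X$, so $|Z\cup Y'|\le2U^5|X|\le\delta_0r$. This set spans the $t$ edges just defined, as well as the $|Z|-|X|$ edges of a breadth-first forest of $Z$ rooted at $X$. Lemma 9 gives
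$$t\le|X|+|Y'|+\gamma|Z\cup Y'|\le2|X|+|Y|.$$
By (8), the service cost increases by at least $(6U-12)|X|-((3-b)U+6)|Y|$. Adding the change in scaled opening costs from (6) completes the proof. □

*Proof of Theorem 4* By Lemma 10, $S$ is $(\lambda,\delta r)$-locally optimum. Further,
$$\frac{\mathrm{cost}(S)}{\mathrm{cost}(O)}=\frac{3U+f_s}{bU+f_o}=\frac{9U-13+3(\lambda-1)U}{3U+7+b(\lambda-1)U}.$$
Compare this with $(9U-13)/(3U+7)$, which lies between 1 and 3 for $U\ge4$. If $\lambda\ge1$, we have added nonnegative terms in the ratio $3:1$ to its numerator and denominator. If $\lambda<1$, we have subtracted the same amount from both, and the denominator stays positive. Neither change decreases the fraction, so
$$\frac{\mathrm{cost}(S)}{\mathrm{cost}(O)}\ge3-\frac{34}{3U+7}>3-\frac{12}{U}. \tag{9}$$
This proves the first part.

For the second part take $r\ge p/\delta$, and apply Lemma 6 with $K=10$ and $\eta=1/(6Ur)$. The size of the comb instance is polynomial in $r$, and $\mathrm{cost}_\lambda(S\cup R)\le\mathrm{cost}_\lambda(S)+1/2$.

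Consider a move from $S\cup R$ that closes at most $p$ facilities. If it changes the set of original facilities, then by Lemmas 6 and 10 the new scaled cost is at least $\mathrm{cost}_\lambda(S)+1$. Otherwise it only closes relays, which saves nothing. So $S\cup R$ is $(\lambda,p)$-locally optimum.

Its cost is at least $\mathrm{cost}(S)$, while the optimum of the comb instance is at most $\mathrm{cost}(O)+1/2$. Since $\mathrm{cost}(O)\ge Ur$ and the last inequality in (9) is strict, the ratio is at least $3-12/U$ once $r$ is large in terms of $U$. □

## 7 Conclusions

With uniform capacities, rescaling the opening costs and enlarging the moves of local search, even to a small linear size, does not improve the factor 3 of [1]. With powers $q>1$ of the distance, three dimensions are at least as hard as arbitrary metrics.

Our reductions rely on exact capacities and, for facility location, on non-uniform opening costs. They say nothing about the plane, where combs cannot pass one another, or about $q=1$ in fixed dimension. They also do not raise the bound $\alpha$ for general metrics. By Theorem 1, any such improvement would immediately apply to squared distances in $\mathbb R^3$.
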